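# Convergence of Gradient Method with Momentum for Back-Propagation Neural Networks without Bounds on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient method with adaptive momentum of Wu, Zhang, Li, Li and Liu for BP neural networks. Their convergence theorem assumes bounded output weights and finitely many stationary points. For the usual smooth sigmoid activation functions we remove both assumptions, by scaling the learning rate with the output weights and using either a vanishing penalty or a harmonic schedule. The error converges, its gradient tends to zero, and the network output converges at every input, even if the weights diverge. With the penalty, the last statement holds for almost every center of the penalty.

*Mathematics subject classification:* 68Q32, 68T05, 90C26.

*Key words:* Back-propagation (BP) neural networks, Momentum, Unbounded weights, O-minimal structure, Convergence.

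## 1. Introduction

The BP algorithm with momentum (BPM) is a standard method for training feedforward networks. Wu, Zhang, Li, Li and Liu [15] analyze an adaptive version of it for networks with one hidden layer. Assuming that the output weights remain bounded, they prove that the error converges and that its gradient tends to zero. They also assert that the weights converge if there are only finitely many stationary points. In their Remark 2.1 they leave open how the boundedness assumption might be dropped. That assumption is restrictive: with binary targets it excludes every run whose error falls below $1/8$ (Example 3.2).

For bounded iterates, Łojasiewicz-type inequalities replace the finiteness assumption; see [1, 10] and the recent treatment of many optimizers in [8]. A fixed penalty enforces boundedness [17], but then it is the gradient of the penalized error that tends to zero. Without boundedness, the gradient of a general objective need not tend to zero, even for diminishing learning rates [13]. Mu and Klabjan [12] divide the learning rate of the plain gradient method by a polynomial in the norm of the weights. They show that the learning rates still have a divergent sum, which controls the smallest gradient met so far. That argument does not give the limit of the whole sequence of gradients, or of the network outputs.

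More is known in continuous time. Kranz, Gallon, Dereich and Jentzen [9] show that the gradient flow of a definable network either converges or escapes to infinity, and they note that their methods do not reach discrete algorithms. Do, Jentzen and Kuckuck prove that definable gradient flows converge in direction [4] and do not oscillate [5]. The latter result is the closest to ours, since it implies convergence of the outputs along an exact flow. It does not allow discretization errors or momentum.

Our purpose is to prove convergence of the gradient and of the outputs for the discrete iteration, with no assumption on the size of the weights. We do so in two ways. The first adds a penalty that tends to zero, and it permits a learning rate that decreases only when the output weights grow. The second uses no penalty but needs a harmonic learning rate, and it relies on [5]. Both apply at any depth. To our knowledge, these conclusions have not been obtained before for a discrete gradient method on general networks and data, even without momentum.

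Several ideas are borrowed. Attraction toward a fixed center with a vanishing coefficient goes back to Halpern [7], and the tracking of a slowly moving regularized solution is studied for convex problems in [2]. Lemma 4.2 is a quantitative Sard estimate in the manner of Yomdin [16], and Lemma 4.3 is related to the Sard theorem of [11]. Lemma 4.6 uses the shadowing argument of Benaïm and Hirsch [3]. The main additional step is Lemma 4.4, which confines the penalized error near one moving level and thereby bounds the gradient at every late epoch.

Section 2 describes the algorithm and states the results. Section 3 contains two examples, and the proofs are given in Section 4.

## 2. The Algorithm and Its Convergence

The network has $l$ inputs, $n$ hidden neurons and one output. Its weights are $x=(w,v_1,\dots,v_n)\in R^d$, where $w\in R^n$, $v_i\in R^l$ and $d=n+nl$. We call $w,v_1,\dots,v_n$ the blocks of $x$. For an activation function $g$ and training examples $(\xi^j,O^j)$, $j=1,\dots,J$, the output and the error are

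$$
\zeta(x,\xi)=g\Big(\sum_{i=1}^n w_i\,g(v_i\cdot\xi)\Big),\qquad
E(x)=\frac12\sum_{j=1}^J\big(O^j-\zeta(x,\xi^j)\big)^2. \tag{2.1}
$$

Fix a center $a\in R^d$, for instance the initial weights. For $\lambda\ge0$ put

$$
F_\lambda(x)=E(x)+\frac\lambda2\|x-a\|^2 .
$$

Write $\Delta x^k=x^k-x^{k-1}$ and $p^k=\nabla F_{\lambda_k}(x^k)$. Starting from $x^0$ and $x^1$, each block $B$ is updated by

$$
\Delta x_B^{k+1}=-\eta_k\,p_B^k+s\,\eta_k\,\|p_B^k\|\,\frac{\Delta x_B^k}{\|\Delta x_B^k\|},\qquad k=1,2,\dots. \tag{2.2}
$$

Here $0\le s<1$, and the quotient is read as zero if $\Delta x_B^k=0$. The choice $\lambda_k\equiv0$, $\eta_k\equiv\eta$ gives exactly the method of [15], with momentum factor $\tau=s\eta$.

We refer to four conditions, of which the first three come from [15].

$(A1)$ $g\in C^2(R)$, and $g,g',g''$ are bounded.

$(A2)$ The sequence $\|w^k\|$ is bounded.

$(A3)$ $E$ has finitely many stationary points.

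$(A4)$ $g$ is definable in an o-minimal expansion of the real field.

**Remark 2.1.** We shall assume only $(A1)$ and $(A4)$. They concern the activation function alone. They hold for the logistic function, $\tanh$, $\arctan$, $t/\sqrt{1+t^2}$ and the Gauss error function [6, 14].

Differentiating (2.1) and using $(A1)$, we find a constant $K\ge1$, depending only on $g$, $n$ and the data, such that

$$
\|\nabla E(x)\|\le K(1+\|w\|^2),\qquad \|\nabla^2E(x)\|\le K(1+\|w\|^2).
$$

Set $\eta^*=1/(4(K+2))$. Our main result is the following.

**Theorem 2.1.** *Let $(A1)$ and $(A4)$ hold. Suppose that, for some $\eta_*>0$,*

$$
\eta_*\le(1+\|w^k\|^2)\,\eta_k\le\eta^*, \tag{2.3}
$$

*and that $\lambda_k$ is positive and nonincreasing, with*

$$
\lambda_k\to0,\qquad \lambda_k-\lambda_{k+1}=O(\lambda_k^9),\qquad \lambda_1\max\{1,F_{\lambda_1}(x^1)\}\le1. \tag{2.4}
$$

*Then, for every center and all initial weights, there is $E^*\ge0$ such that the iteration (2.2) satisfies*

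$$
\lim_{k\to\infty}E(x^k)=E^*,\qquad \lim_{k\to\infty}\|\nabla E(x^k)\|=0. \tag{2.5}
$$

*In fact, $\|\nabla E(x^k)\|=o(\lambda_k^{1/2})$.*

*Furthermore, there is a set $\mathcal N\subset R^d$ of Lebesgue measure zero, depending only on $E$, with the following property. If $a\notin\mathcal N$, then for every $\xi\in R^l$ and $i=1,\dots,n$,*

$$
\lim_{k\to\infty}\zeta(x^k,\xi)\ \text{ exists in } R, \tag{2.6}
$$

$$
\lim_{k\to\infty}w_i^k\ \text{ and }\ \lim_{k\to\infty}v_i^k\cdot\xi\ \text{ exist in }[-\infty,+\infty]. \tag{2.7}
$$

*In this case there is also a definable curve $X(\lambda)$ with $\nabla F_\lambda(X(\lambda))=0$ such that*

$$
x^k=X(\lambda_k)+O(\lambda_k^{3/4}). \tag{2.8}
$$

**Remark 2.2.** Condition (2.4) holds for $\lambda_k=\lambda_1k^{-\gamma}$ with $0<\gamma\le1/8$ and any sufficiently small $\lambda_1$. If $x^1$ is drawn from a distribution with a density and $a=x^1$, then $a\notin\mathcal N$ with probability one. Note that (2.5) concerns the unpenalized error.

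The penalty can be omitted if the learning rate decays fast enough.

**Theorem 2.2.** *Let $(A1)$ and $(A4)$ hold, let $\lambda_k\equiv0$, and let*

$$
\eta_k=\frac{\eta}{k\,(1+\|w^k\|^2)},\qquad 0<\eta\le\eta^*. \tag{2.9}
$$

*Then (2.5)–(2.7) hold for all initial weights.*

Either safeguard may be postponed until $(A2)$ is seen to fail.

**Corollary 2.1.** *Let $(A1)$ and $(A4)$ hold, let $M>0$, and let $0<\eta\le\eta^*/(1+M^2)$. Run (2.2) with $\lambda_k=0$ and $\eta_k=\eta$ while $\|w^k\|\le M$. At the first epoch with $\|w^k\|>M$, if there is one, reset the counter to $1$ and continue as in Theorem 2.1 or Theorem 2.2. Then (2.5) holds for all initial weights.*

**Remark 2.3.** If $(A2)$ holds with bound $M$, the iteration in Corollary 2.1 is that of [15], and (2.5) is the conclusion (2.16)–(2.18) of [15, Theorem 2.1]. Thus, for definable activation functions, the corollary contains that conclusion and extends it to all runs. We claim nothing for runs with unbounded output weights, a constant learning rate and no penalty.

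**Remark 2.4.** When (2.5)–(2.7) hold, either $x^k$ converges to a stationary point of $E$ or $\|x^k\|\to\infty$. In both cases the learned function converges at every input. By dominated convergence, so does its square error on any test distribution with square integrable targets.

**Remark 2.5.** The proofs cover networks of any depth, with biases and several outputs. It suffices that $g\in C^2(R)$ be definable and that $g,g',g''$ grow at most polynomially, as for softplus and GELU. The changes in the constants are listed at the start of Section 4. If the output activation is unbounded, the limit in (2.6) is taken in $[-\infty,+\infty]$.

## 3. Examples

In both examples $g$ is the logistic function, $\lambda_k\equiv0$ and $\eta_k\equiv\eta$. The first shows that $(A1)$–$(A3)$ do not ensure finite limits of the weights.

**Example 3.1.** Take $l=n=1$ and the examples $(0,3/4)$ and $(1,0)$, so that

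$$
E(w,v)=\tfrac12\big(g(w/2)-\tfrac34\big)^2+\tfrac12\,g\big(wg(v)\big)^2 .
$$

The derivative $E_v$ vanishes only for $w=0$, and $E_w(0,v)=g(v)/8-1/32$. So there is exactly one stationary point. It is a saddle, because $E_{vv}=0$ and $E_{wv}\ne0$ there.

The set $S=\{w\ge0,\ E\le17/128\}$ contains $(2\log3,v)$ for all sufficiently negative $v$. On $S$ the second term of $E$ is at least $1/8$. Hence $|g(w/2)-3/4|\le1/8$, which gives $1\le w\le4$.

Let $\eta\le\eta^*/17$. By Lemma 4.1 below, a step from a point of $S$ has length at most $1/2$ and does not increase $E$. A run started in $S$ therefore stays in $S$, and by the same lemma its gradient tends to zero. Conditions $(A1)$–$(A3)$ all hold, but $S$ is closed and contains no stationary point, so $|v^k|\to\infty$.

Thus assertion (2.19) of [15] needs the hidden weights to be bounded as well. A run started at the saddle stays there, so a finite limit need not be a local minimum either.

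**Example 3.2.** Let all $O^j\in\{0,1\}$. Suppose that $E(x^k)$ is nonincreasing, that it falls below $1/8$, and that $E_w(x^k)\to0$. Put $\omega^{k,j}=\sum_iw_i^kg(v_i^k\cdot\xi^j)$. Then $(2O^j-1)\omega^{k,j}\ge\mu$ for some $\mu>0$, all $j$ and all large $k$. Under $(A2)$ the numbers $\omega^{k,j}$ would be bounded, and

$$
-w^k\cdot E_w(x^k)=\sum_j|O^j-g(\omega^{k,j})|\,g'(\omega^{k,j})\,|\omega^{k,j}|
$$

would both tend to zero and stay away from zero. Hence no such run satisfies the hypotheses of [15, Theorem 2.1].

## 4. Proofs of the Theorems

We use only the following properties. The function $E\ge0$ is definable and of class $C^2$. There are an integer $m\ge1$ and a $C^1$ function $\rho$ such that

$$
1\le\rho(x)\le(1+\|x\|^2)^m,\qquad \|\nabla\rho\|\le m\rho,\qquad \|\nabla E\|\le K\rho,\qquad \|\nabla^2E\|\le K\rho. \tag{4.1}
$$

In this generality, $\rho(x^k)$ replaces $1+\|w^k\|^2$ in (2.3) and (2.9), and $\eta^*=1/(4m(K+2))$. The exponent $9$ in (2.4) becomes $3m+6$, and the exponent $3/4$ in (2.8) becomes $m/2+1/4$.

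For (2.1) we take $m=1$ and $\rho=1+\|w\|^2$. For Remark 2.5 we take $\rho=(1+\|x\|^2)^m$ with $m$ large.

Call $\psi:R^d\to R$ an *observable* if it is definable, of class $C^1$, and satisfies $\|\nabla\psi(x)\|\le C(1+\|x\|)^m$. Linear functions and the outputs $\zeta(\cdot,\xi)$ are observables. So (2.6) and (2.7) follow once $\psi(x^k)$ is shown to have a limit in $[-\infty,+\infty]$ for every observable $\psi$.

### 4.1. Preparatory lemmas

We need the following standard facts on o-minimal structures [6].

(F1) First-order formulas built from definable sets define definable sets. In particular, limits and derivatives of definable functions are definable. Every definable family of nonempty sets has a definable selection.

(F2) A definable subset of $R$ is a finite union of points and intervals. A definable function $\varphi$ on $(0,\lambda_0)$ is $C^1$ and monotone near $0$, and so has a limit in $[-\infty,+\infty]$ as $\lambda\to0^+$.

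(F3) Finitely many definable sets and maps admit a compatible $C^1$ cell decomposition. Definable injections preserve dimension. In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

If $\varphi$ in (F2) is bounded near $0$, then

$$
\lambda\varphi'(\lambda)\to0\qquad(\lambda\to0^+). \tag{4.2}
$$

Indeed, this limit exists, and a nonzero value would make $\varphi$ unbounded. Applying (4.2) to the components of $\lambda^{1/2}X(\lambda)$, we see that a definable curve $X$ satisfies

$$
X(\lambda)=O(\lambda^{-1/2})\quad\Longrightarrow\quad X'(\lambda)=O(\lambda^{-3/2}). \tag{4.3}
$$

Below, $c$ and $C$ denote positive constants independent of $k$ and $\lambda$, and $f_k=F_{\lambda_k}(x^k)$.

**Lemma 4.1.** *Let $\lambda_k\ge0$ be nonincreasing, with $\lambda_1\max\{1,f_1\}\le1$. As long as $0<\eta_k\rho(x^k)\le\eta^*$, we have $\|\Delta x^{k+1}\|\le1/(2m)$ and*

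$$
f_{k+1}\le f_k-\tfrac12(1-s^2)\,\eta_k\|p^k\|^2. \tag{4.4}
$$

*Proof.* Assume inductively that $f_k\le f_1$. Then $\lambda_k\|x^k-a\|\le(2\lambda_kf_k)^{1/2}\le\sqrt2$, so $\|p^k\|\le(K+2)\rho(x^k)$. Summing squares over the blocks in (2.2) gives

$$
\|\Delta x^{k+1}+\eta_kp^k\|\le s\eta_k\|p^k\|. \tag{4.5}
$$

Hence $\|\Delta x^{k+1}\|\le2\eta_k\|p^k\|\le1/(2m)$.

Since $\|\nabla\log\rho\|\le m$, we have $\rho\le2\rho(x^k)$ on the segment from $x^k$ to $x^{k+1}$. On that segment, $\|\nabla^2F_{\lambda_k}\|\le2K\rho(x^k)+1\le1/\eta_k$. Taylor's formula and the square of (4.5) now yield

$$
F_{\lambda_k}(x^{k+1})-f_k\le p^k\cdot\Delta x^{k+1}+\frac{\|\Delta x^{k+1}\|^2}{2\eta_k}\le-\tfrac12(1-s^2)\eta_k\|p^k\|^2 .
$$

Finally, $f_{k+1}\le F_{\lambda_k}(x^{k+1})$ because $\lambda_{k+1}\le\lambda_k$. □

Under the hypotheses of Theorem 2.1, Lemma 4.1 gives $\lambda_k\|x^k-a\|^2\le2f_1$. Thus $\lambda_k\|x^k\|^2\le Q^2$ for some integer $Q$. By (2.3) and (4.1), $\eta_k\ge c\lambda_k^m$, and therefore

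$$
f_k-f_{k+1}\ge c\,\lambda_k^m\|p^k\|^2. \tag{4.6}
$$

For $0<\lambda<1$ we define a compact set of almost stationary points,

$$
Z_\lambda=\big\{x:\ \lambda\|x\|^2\le Q^2,\ \ \|\nabla F_\lambda(x)\|\le\lambda^{m+5/2}\big\}.
$$

We say that *property $P(\kappa)$* holds if there are finitely many definable functions $c_i(\lambda)$ and a constant $C_0>0$ such that

$$
\min_i|F_\lambda(x)-c_i(\lambda)|\le C_0\lambda^\kappa\quad\text{for all small }\lambda\text{ and all }x\in Z_\lambda. \tag{4.7}
$$

**Lemma 4.2.** *Property $P(m+2)$ holds for every center $a$.*

*Proof.* Let $S=\{(\lambda,y):y\in F_\lambda(Z_\lambda)\}$. By (F1), choose a definable map $\chi$ on $S$ with $\chi(\lambda,y)\in Z_\lambda$ and $F_\lambda(\chi(\lambda,y))=y$. By (F3), split $S$ into finitely many cells on each of which $\chi$ is $C^1$ and has components monotone in $y$.

For small $\lambda$, each nonempty fiber of a cell is a point $c_i(\lambda)$ or a bounded interval with lower endpoint $c_i(\lambda)$, where $c_i$ is definable. On such an interval,

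$$
1=\nabla F_\lambda(\chi)\cdot\partial_y\chi\le\lambda^{m+5/2}\|\partial_y\chi\|.
$$

Monotonicity gives $\int\|\partial_y\chi\|\,dy\le2dQ\lambda^{-1/2}$. The interval therefore has length at most $2dQ\lambda^{m+2}$. □

The next lemma takes the place of $(A3)$.

**Lemma 4.3.** *There is a null set $\mathcal N$, depending only on $E$, such that the following holds for $a\notin\mathcal N$ and every positive integer $Q$. There are a ball $U$ centered at $a$, a number $\lambda_0>0$, and finitely many definable $C^1$ maps $X_i:U\times(0,\lambda_0)\to R^d$ whose values at $(b,\lambda)$ are exactly the solutions of*

$$
x+\lambda^{-1}\nabla E(x)=b,\qquad \lambda\|x\|^2\le Q^2. \tag{4.8}
$$

*They satisfy*

$$
\|\partial_bX_i(b,\lambda)\|\le C\lambda^{-1/2}. \tag{4.9}
$$

*Moreover, property $P(2m+7/2)$ holds for this center.*

*Proof.* It suffices to treat one $Q$ and then take a countable union of null sets.

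Let $\Gamma$ be the set of $(b,\lambda,x)$ that satisfy (4.8) with $0<\lambda<1$. Since $(\lambda,x)$ determines $b$, we have $\dim\Gamma\le d+1$. Take a $C^1$ cell decomposition compatible with $\Gamma$ and with $\{\lambda=0\}$, the variables being ordered as $b,\lambda,x$.

The open cells of the $b$-space cover all of it except a null set. Above such a cell $D$ there is a cell

$$
\{(b,\lambda):\ b\in D,\ 0<\lambda<\beta(b)\},
$$

where $\beta$ is positive and continuous, or identically $+\infty$. This cell has dimension $d+1$. So the part of $\Gamma$ above it is a finite union of graphs of $C^1$ maps $X_i$.

Let $Y=\lambda^{1/2}(X_i)_i$, a bounded map, and let $T\subset D$ be a closed cube. On each segment in $T$ parallel to a coordinate axis, each component of $Y$ has boundedly many intervals of monotonicity, uniformly in the segment and in $\lambda$. By Fubini's theorem,

$$
\int_T\|\partial_bY(b,\lambda)\|\,db\le C\quad\text{for all small }\lambda.
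$$

The limit $\ell(b)=\lim_{\lambda\to0^+}\|\partial_bY(b,\lambda)\|$ exists by (F2). By Fatou's lemma it is finite for almost every $b\in D$. For such $b$, put

$$
\beta_1(b)=\sup\big\{t\le\min\{1,\beta(b)\}:\ \|\partial_bY(b,\lambda)\|\le\ell(b)+1\ \text{ for all }0<\lambda<t\big\}>0 .
$$

The functions $\ell$ and $\beta_1$ are definable. By (F3) they are defined and continuous near almost every $a\in D$. On a small ball $U$ about such a point, $\ell$ is bounded and $\beta_1$ is bounded away from zero. This proves (4.9).

For the last assertion, note that every $x$ solves the equation in (4.8) with

$$
b=a+\lambda^{-1}\nabla F_\lambda(x). \tag{4.10}
$$

If $x\in Z_\lambda$, then $\|b-a\|\le\lambda^{m+3/2}$. For small $\lambda$ it follows that $b\in U$ and $x=X_i(b,\lambda)$ for some $i$. For $b'$ on the segment from $a$ to $b$ we have $\nabla F_\lambda(X_i(b',\lambda))=\lambda(b'-a)$. Put $c_i(\lambda)=F_\lambda(X_i(a,\lambda))$. Integrating along the segment and using (4.9), we obtain

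$$
|F_\lambda(x)-c_i(\lambda)|\le C\lambda^{1/2}\|b-a\|^2\le C\lambda^{2m+7/2}.\qquad\square
$$

**Lemma 4.4.** *Assume the hypotheses of Theorem 2.1. If $P(\kappa)$ holds for a rational $\kappa$ with $0<\kappa\le3m+5$, then*

$$
\|p^k\|^2=O(\lambda_k^{\kappa-m}).
$$

*Proof.* Write $\sigma_k=\lambda_k^{3m+5}$ and $\delta(\lambda)=C_0\lambda^\kappa$. The assumption on $\lambda_k$ gives $\log(\lambda_k/\lambda_{k+1})=O(\sigma_k)$. By (4.2), every definable $\varphi$ that is bounded near $0$ satisfies

$$
\varphi(\lambda_k)-\varphi(\lambda_{k+1})=o(\sigma_k). \tag{4.11}
$$

On the other hand, (4.6) shows that

$$
x^k\notin Z_{\lambda_k}\quad\Longrightarrow\quad f_k-f_{k+1}\ge c\,\sigma_k. \tag{4.12}
$$

Since $\lambda_k\to0$, the series $\sum\log(\lambda_k/\lambda_{k+1})$ diverges, and so does $\sum\sigma_k$. As $f_k\ge0$, (4.12) implies that $x^k\in Z_{\lambda_k}$ for infinitely many $k$. By (4.7) there is an index $i$ with

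$$
|f_k-c_i(\lambda_k)|\le\delta(\lambda_k)\quad\text{for infinitely many }k. \tag{4.13}
$$

In particular $c_i$ is bounded near $0$, by (F2).

Each quotient $(c_j-c_i)/\delta$ has a limit in $[-\infty,+\infty]$. Choose $A\ge3$ exceeding the absolute values of all the finite limits by at least $3$. Put

$$
\varphi_\pm=c_i\pm A\delta .
$$

For small $\lambda$, both $\varphi_+(\lambda)$ and $\varphi_-(\lambda)$ are at distance at least $2\delta(\lambda)$ from every $c_j(\lambda)$.

We claim that, for $\varphi=\varphi_\pm$ and all large $k$,

$$
f_k\le\varphi(\lambda_k)\quad\Longrightarrow\quad f_{k+1}\le\varphi(\lambda_{k+1}). \tag{4.14}
$$

Otherwise, for infinitely many $k$,

$$
\varphi(\lambda_{k+1})<f_{k+1}\le f_k\le\varphi(\lambda_k).
$$

Along these $k$, both $\varphi(\lambda_k)-f_k$ and $f_k-f_{k+1}$ are $o(\sigma_k)$ by (4.11). Since $\sigma_k=O(\delta(\lambda_k))$, the first estimate puts $f_k$ at distance more than $\delta(\lambda_k)$ from every $c_j(\lambda_k)$. Thus $x^k\notin Z_{\lambda_k}$, and the second estimate contradicts (4.12). This proves (4.14).

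By (4.13), the inequality $f_k\le\varphi_+(\lambda_k)$ holds infinitely often. By (4.14) it holds for all large $k$. Likewise $f_k\le\varphi_-(\lambda_k)$ fails infinitely often, so it fails for all large $k$. Therefore

$$
|f_k-c_i(\lambda_k)|\le A\,\delta(\lambda_k)\quad\text{for all large }k.
$$

Together with (4.11), this gives $f_k-f_{k+1}\le2A\delta(\lambda_k)+o(\sigma_k)=O(\lambda_k^\kappa)$. The conclusion follows from (4.6). □

The last two lemmas are used for Theorem 2.2.

**Lemma 4.5.** ([5, Theorem 1.1]) *Let $F\in C^1(R^d)$ and $A\subset R^d$ be definable in the same o-minimal structure. Let $\theta:[0,\infty)\to R^d$ be a $C^1$ curve, not necessarily bounded, with $\theta'=\nabla F(\theta)$. Then $\theta^{-1}(A)$ is a finite union of points and intervals.*

By (4.1), the vector field $H=-\nabla E/\rho$ is bounded by $K$ and has Lipschitz constant at most $L=(m+1)K$. Its flow $\Phi_t$ is therefore defined for all real $t$, and $\Phi_t$ has Lipschitz constant at most $e^{L|t|}$.

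**Lemma 4.6.** *Under the hypotheses of Theorem 2.2, put $h_k=(1+s)\eta/k$ and $t_k=\sum_{j<k}h_j$. Then there is $z\in R^d$ such that $x^k=\Phi_{t_k}(z)+O(1/k)$.*

*Proof.* Write $H^k=H(x^k)$, and let $u_B^k$ be the quotient in (2.2). Put $r_B^k=\|H_B^k\|u_B^k-H_B^k$. Then

$$
\Delta x_B^{k+1}=\frac\eta k\big(H_B^k+s\|H_B^k\|u_B^k\big)=h_kH_B^k+\frac{s\eta}{k}\,r_B^k. \tag{4.15}
$$

In particular $\Delta x^{k+1}=O(1/k)$, and so $H^{k+1}-H^k=O(1/k)$.

We first show that

$$
\big\|\,\|H_B^k\|u_B^{k+1}-H_B^k\big\|\le2^{-1/2}\|r_B^k\|. \tag{4.16}
$$

The left side vanishes if $H_B^k=0$ or $u_B^k=0$. Otherwise let $\nu=H_B^k/\|H_B^k\|$, and let $\alpha\in[0,\pi]$ be the angle between $u_B^k$ and $\nu$. The unit vector $u_B^{k+1}$ has the direction of $\nu+su_B^k$. Since $s<1$, its angle with $\nu$ is at most $\alpha/2$. Hence

$$
\|u_B^{k+1}-\nu\|\le2\sin\frac\alpha4=\frac{\|u_B^k-\nu\|}{2\cos(\alpha/4)}\le2^{-1/2}\|u_B^k-\nu\|,
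$$

which is (4.16).

It follows that $\|r_B^{k+1}\|\le2^{-1/2}\|r_B^k\|+2\|H^{k+1}-H^k\|$, and so $r_B^k=O(1/k)$. Now (4.15) gives

$$
x^{k+1}=\Phi_{h_k}(x^k)+O(k^{-2}).
$$

Let $q=(1+s)\eta L$. The bound $\eta\le\eta^*$ implies $q<1$. For $j\ge k$,

$$
\big\|\Phi_{t_k-t_{j+1}}(x^{j+1})-\Phi_{t_k-t_j}(x^j)\big\|\le Ce^{L(t_{j+1}-t_k)}j^{-2}\le C(j/k)^qj^{-2}.
$$

The sum of the right side over $j\ge k$ is $O(1/k)$. Taking $k=1$ shows that $z=\lim_j\Phi_{-t_j}(x^j)$ exists. For general $k$, the same sum bounds $\|\Phi_{t_k}(z)-x^k\|$. □

### 4.2. Proof of Theorem 2.1

Let the center be arbitrary. Lemmas 4.2 and 4.4 give $\|p^k\|\le C_1\lambda_k$ for some $C_1$. We claim that

$$
\lambda_k\|x^k-a\|^2\to0. \tag{4.17}
$$

If not, there is $\varepsilon>0$ such that the system

$$
\lambda\|x-a\|^2\ge\varepsilon,\qquad F_\lambda(x)\le f_1,\qquad \|\nabla F_\lambda(x)\|\le C_1\lambda
$$

is solvable for arbitrarily small $\lambda$. By (F1) and (F2), it then has a definable $C^1$ solution $X(\lambda)$ for all small $\lambda$. The second inequality gives $X(\lambda)=O(\lambda^{-1/2})$. Using (4.3), we get

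$$
\lambda\frac d{d\lambda}F_\lambda(X(\lambda))=\frac\lambda2\|X-a\|^2+\lambda\nabla F_\lambda(X)\cdot X'\ge\frac\varepsilon2-O(\lambda^{1/2}).
$$

This contradicts (4.2), since $0\le F_\lambda(X(\lambda))\le f_1$. So (4.17) holds.

The sequence $f_k$ is nonincreasing and nonnegative, and we call its limit $E^*$. By (4.17), $E(x^k)\to E^*$ and

$$
\nabla E(x^k)=p^k-\lambda_k(x^k-a)=o(\lambda_k^{1/2}).
$$

This proves the first part of the theorem.

Now let $a\notin\mathcal N$, and put $\mu=m/2+1/4$. Lemmas 4.3 and 4.4 give $\|p^k\|^2=O(\lambda_k^{m+7/2})$, that is,

$$
\|p^k\|=O(\lambda_k^{\mu+3/2}).
$$

Hence $b^k=a+p^k/\lambda_k$ tends to $a$. By (4.10) and Lemma 4.3, for each large $k$ there is an index $i_k$ with $x^k=X_{i_k}(b^k,\lambda_k)$. Abbreviate $X_i(a,\lambda)$ to $X_i(\lambda)$. Then (4.9) gives

$$
x^k-X_{i_k}(\lambda_k)=O(\lambda_k^{-3/2}\|p^k\|)=O(\lambda_k^\mu). \tag{4.18}
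$$

It remains to replace $i_k$ by a fixed index. We have $\Delta x^{k+1}=O(\|p^k\|)$ by (4.5). Also, by (4.3),

$$
X_i(\lambda_{k+1})-X_i(\lambda_k)=O(\lambda_k^{3m+9/2})\quad\text{for every }i.
$$

Combining these estimates with (4.18) at $k$ and $k+1$, we obtain

$$
X_{i_k}(\lambda_k)-X_{i_{k+1}}(\lambda_k)=O(\lambda_k^\mu). \tag{4.19}
$$

Call $i$ and $j$ equivalent if $\lambda^{-\mu}\|X_i(\lambda)-X_j(\lambda)\|$ is bounded near $0$. For inequivalent indices this quantity tends to infinity, by (F2). There are finitely many indices, so (4.19) shows that $i_k$ and $i_{k+1}$ are equivalent for all large $k$. Thus $i_k$ eventually stays in one class. Choose $i$ in that class and put $X=X_i$. Then $x^k=X(\lambda_k)+O(\lambda_k^\mu)$, which is (2.8).

Finally, let $\psi$ be an observable. Both $x^k$ and $X(\lambda_k)$ have norm at most $Q\lambda_k^{-1/2}$, so

$$
\psi(x^k)-\psi(X(\lambda_k))=O(\lambda_k^{-m/2+\mu})=O(\lambda_k^{1/4}).
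$$

The definable function $\psi(X(\lambda))$ has a limit by (F2), and $\psi(x^k)$ has the same limit. This proves (2.6) and (2.7). □

### 4.3. Proofs of Theorem 2.2 and Corollary 2.1

Under the hypotheses of Theorem 2.2, $E(x^k)$ converges by Lemma 4.1. Take $z$ from Lemma 4.6, and reparametrize $\Phi_t(z)$ by

$$
\tau(t)=\int_0^t\frac{dt'}{\rho(\Phi_{t'}(z))}.
$$

This gives a solution of $\theta'=-\nabla E(\theta)$ on $[0,\tau(\infty))$, with $\int\|\theta'\|^2\le E(z)$.

If $\tau(\infty)$ were finite, then $\theta$ would be bounded by the Cauchy–Schwarz inequality. Then $\rho$ would be bounded along it, which forces $\tau(\infty)=\infty$. Hence $\theta$ is defined on $[0,\infty)$.

Let $\psi$ be any definable function. Apply Lemma 4.5 with $F=-E$ and $A=\{\psi>y\}$. For each real $y$, the inequality $\psi(\theta(\tau))>y$ is eventually true or eventually false. Therefore $\psi(\theta(\tau))$ has a limit in $[-\infty,+\infty]$. For $\psi=\|\nabla E\|$ this limit is zero, because $\int_0^\infty\|\nabla E(\theta)\|^2<\infty$.

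By (4.15), $\|x^k\|=O(\log k)$. On a ball of radius $O(\log k)$, every observable and the map $\nabla E$ have Lipschitz constants $O((\log k)^{2m})$. By Lemma 4.6, their values at $x^k$ and at $\theta(\tau(t_k))$ differ by $o(1)$. Since $t_k\to\infty$, (2.5)–(2.7) follow. This proves Theorem 2.2.

For Corollary 2.1, suppose first that $\|w^k\|\le M$ for all $k$. Lemma 4.1 then applies with $\lambda_k=0$ and $\eta_k=\eta$. It shows that $E(x^k)$ is nonincreasing and that $\sum_k\|\nabla E(x^k)\|^2<\infty$, which gives (2.5). Otherwise, apply Theorem 2.1 or Theorem 2.2 from the epoch at which the counter is reset. □

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.

[2] H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations*, **128** (1996), 519–540.

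[3] M. Benaïm and M.W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, *J. Dynam. Differential Equations*, **8** (1996), 141–176.

[4] T. Do, A. Jentzen and B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211, 2026.

[5] T. Do, A. Jentzen and B. Kuckuck, Non-oscillation of gradient trajectories for definable potentials, arXiv:2612.33902, 2026.

[6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497–540.

[7] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.

[8] S. Ibragimov and A. Jentzen, Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks, arXiv:2607.04233, 2026.

[9] J. Kranz, D. Gallon, S. Dereich and A. Jentzen, SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures, arXiv:2505.09572, 2025.

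[10] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, **48** (1998), 769–783.

[11] K. Kurdyka, P. Orro and S. Simon, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.*, **56** (2000), 67–92.

[12] S. Mu and D. Klabjan, Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness, arXiv:2608.11479, 2026.

[13] V. Patel and A.S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, arXiv:2210.02418, 2022.

[14] A.J. Wilkie, A theorem of the complement and some new o-minimal structures, *Selecta Math.*, **5** (1999), 397–421.

[15] W. Wu, N. Zhang, Z. Li, L. Li and Y. Liu, Convergence of gradient method with momentum for back-propagation neural networks, *J. Comput. Math.*, **26**:4 (2008), 613–623.

[16] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495–515.

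[17] H. Zhang, W. Wu and M. Yao, Boundedness and convergence of batch back-propagation algorithm with penalty for feedforward neural networks, *Neurocomputing*, **89** (2012), 141–146.
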